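# The Regret Frontier between Oblivious and Adaptive Contexts in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear contextual bandits with polynomially many arms, the minimax regret is $\widetilde\Theta(\sqrt{dT})$ when the contexts are fixed in advance and $\widetilde\Theta(d^{3/4}\sqrt T)$ when they may depend on the past. The two rates are attained by different algorithms. We show that no algorithm attains both, and we determine the whole trade-off up to logarithmic factors. If the horizon and the number of arms are at least $d^3$, the worst-case oblivious and adaptive regrets of every learner have product $\Omega(d^{3/2}T/\ln^4 d)$. A simple switching rule attains every point of this frontier. In particular, a learner with $\widetilde O(\sqrt{dT})$ oblivious regret has $\widetilde\Omega(d\sqrt T)$ adaptive regret, which is the rate for infinitely many arms.

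## 1 INTRODUCTION

Linear contextual bandits are a basic model for repeated decisions with side information. In each of $T$ rounds, a learner sees a menu of at most $K$ feature vectors in $\mathbb R^d$, picks one, and observes a noisy linear reward. The achievable regret depends on how the menus are produced. If they are *oblivious*, i.e., fixed before the interaction, the optimal regret is $\widetilde\Theta(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011; Li et al., 2019). If they are *adaptive*, i.e., allowed to depend on earlier actions and rewards, the classical guarantee is $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011).

Foster and Rakhlin (2020, Sec. 2.3) drew attention to the gap between the two models. Jin (2026) recently proved that it is real: for polynomially large $K\ge d$, the adaptive minimax regret is $\widetilde\Theta(d^{3/4}\sqrt T)$. These results treat each model separately, but a learner seldom knows which one it faces. Can one algorithm be optimal in both? There is reason to hope so. The reward model is the same in the two cases, so a learner could assume that the menus are oblivious and occasionally check its predictions on fresh data. To our knowledge this question was open. The known lower bounds only imply that the product of the two regrets is $\Omega(d^{5/4}T)$, which is compatible with optimality in both models.

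We answer the question negatively and find the optimal trade-off. Our main result (Thm. 4) is that the product is $\widetilde\Omega(d^{3/2}T)$ for every learner. The proof constructs an adaptive adversary that keeps a good arm in the menu for most of the horizon. It withdraws the arm whenever the learner starts looking for it, and the whole interaction, withdrawals included, remains statistically close to an oblivious one. The matching upper bound (Thm. 3) combines the two existing algorithms by a standard model selection argument. Tab. 1 collects the results.

| Algorithm | Oblivious regret | Adaptive regret |
|---|---|---|
| Abbasi-Yadkori et al. (2011) | $\widetilde O(d\sqrt T)$ | $\widetilde O(d\sqrt T)$ |
| Chu et al. (2011); Li et al. (2019) | $\widetilde O(\sqrt{dT})$ | no guarantee |
| Jin (2026) | $\widetilde O(d^{3/4}\sqrt T)$ | $\widetilde O(d^{3/4}\sqrt T)$ |
| Alg. 1 (Thm. 3) | $\widetilde O(\rho\sqrt{dT})$ | $\widetilde O(d\sqrt T/\rho)$ |
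| Every learner (Thm. 4) | if $\widetilde O(\rho\sqrt{dT})$ | then $\widetilde\Omega(d\sqrt T/\rho)$ |

*Table 1: Regret for $K,T\ge d^3$ and $1\le\rho\le d^{1/4}$. Tildes hide factors polylogarithmic in $d$, $K$ and $T$.*

## 2 PRELIMINARIES

An unknown parameter $\theta$ lies in the unit ball of $\mathbb R^d$, where $d\ge2$. At round $t\in[T]$ the learner receives a menu $\mathcal A_t$ of at most $K$ vectors of the unit ball. It selects $a_t\in\mathcal A_t$, possibly at random, and observes $y_t=\langle a_t,\theta\rangle+\eta_t$. The noise $\eta_t\sim\mathcal N(0,1)$ is independent of everything before it. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\langle a,\theta\rangle-\langle a_t,\theta\rangle\Big).$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive universal constants that may change from line to line.

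### 2.1 Oblivious and Adaptive Contexts

**Definition 1 (Oblivious regret).** The oblivious regret $R_{\rm obl}$ of a learner is the supremum of $\mathbb E R(T)$ over $\theta$ and over fixed sequences of menus.

**Definition 2 (Adaptive regret).** The adaptive regret $R_{\rm ad}$ is the supremum of $\mathbb E R(T)$ over $\theta$ and over adversaries. An adversary chooses $\mathcal A_t$ using $\theta$, its own randomness, and the earlier menus, actions and rewards.

Clearly $R_{\rm obl}\le R_{\rm ad}$. Our upper bound uses two known algorithms as black boxes. Let $K\ge d$.

- $\mathsf{OBL}$ is the algorithm of Li et al. (2019). Its oblivious regret is $\sqrt{dT\ln T\ln K}\cdot\mathrm{poly}(\ln\ln(KT))$, and hence at most $B_{\rm obl}=C\sqrt{dT}\ln^2(KT)$.
- $\mathsf{ADA}$ is the algorithm of Jin (2026, Thm. 4). When tuned for a horizon $t\ge d$, its adaptive regret is at most $B_{\rm ad}(t)=C\ln(2dt)(\ln K)^{1/4}d^{3/4}\sqrt t$.

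Both bounds also cover shorter runs, since a run can be padded with one-arm menus.

## 3 ATTAINING THE FRONTIER

Alg. 1 gives a small random share of the rounds to $\mathsf{ADA}$ and the rest to $\mathsf{OBL}$. It abandons $\mathsf{OBL}$ once the observed rewards show that $\mathsf{ADA}$ is doing much better.

> **Algorithm 1: Sample and Switch**
>
> **Input:** $\rho\in[1,d^{1/4}]$. Set $q=\rho^2/(2\sqrt d)$, $T_0=\lceil qT\rceil$ and $S_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $\mathcal A_t$, then draw $\xi_t\sim\mathrm{Bernoulli}(q)$.
> 2. If $\xi_t=0$, let $\mathsf{OBL}$ play. If $\xi_t=1$, let $\mathsf{ADA}$ play, tuned for horizon $T_0$ and restarted after every $T_0$ of its rounds. Each algorithm sees only its own rounds.
> 3. Set $S_t=S_{t-1}+\chi_ty_t$, where $\chi_t=\frac{\xi_t}{q}-\frac{1-\xi_t}{1-q}$.
> 4. If $S_t>B_{\rm ad}(T)$, give all remaining rounds to a fresh copy of $\mathsf{ADA}$ tuned for horizon $T$.

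**Theorem 3.** *Let $K\ge d$, $T\ge d^3$ and $1\le\rho\le d^{1/4}$. Then Alg. 1 satisfies*
$$R_{\rm obl}=\widetilde O\big(\rho\sqrt{dT}\big),\qquad R_{\rm ad}=\widetilde O\big(d\sqrt T/\rho\big).$$

The choice $\rho=1$ is optimal for oblivious menus, and $\rho=d^{1/4}$ is optimal for adaptive ones. The switching rule makes no use of linearity, so one might expect a more careful test to do better. Sec. 4 shows that none does.

### 3.1 Proof Sketch of Theorem 3

The rounds given to $\mathsf{ADA}$ cost $\widetilde O(d^{3/4}\sqrt{qT})$ in either model. On oblivious menus $\mathsf{OBL}$ has small regret, so a switch is unlikely. On adaptive menus, until the switch, the regret per round of $\mathsf{OBL}$ is not much larger than that of $\mathsf{ADA}$. This gives $\widetilde O(d^{3/4}\sqrt{T/q})$ in total. The full proof is in App. C.

## 4 THE LOWER BOUND

We first describe the oblivious instance that the adversary will imitate. Time is cut into $W$ *windows* of $n$ rounds, grouped into $J\approx\sqrt d$ *epochs* of equal length. Epoch $j$ has its own set $\mathcal I_j$ of $M$ indices.

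The windows are the leaves of a complete binary tree with $L$ levels. We identify a node $v$ with its interval of windows. For each node $v$ and index $i$ we fix a vector $\psi_{v,i}\in\mathbb R^p$, where $p\approx d/2$, so that small subfamilies are well conditioned. Let $\nu=\mathcal N(0,I_p/p)$. App. B gives the values of all parameters, of which only $W$ is free.

> **Algorithm 2: The Oblivious Instance**
>
> Draw independent $\vartheta,\varphi\sim\mathcal N(0,s^2I_p)$ and set $\theta=(\Delta,\vartheta,\varphi)$. Start with no discarded vectors.
>
> **For** each epoch $j=1,\dots,J$:
> 1. Draw a matrix $Y_j$ with $5J-1$ independent columns of law $\nu$, and discard these columns.
> 2. Draw independent $g_i\sim\nu$ for $i\in\mathcal I_j$.
> 3. **For** each window $w$ of the epoch:
>    - Let $P_w$ project onto the orthogonal complement of all vectors discarded so far.
>    - For $n$ rounds, offer the *safe* arm $(1,0,0)$ and the *risky* arms $(0,x_{w,i},z_{w,i})$, $i\in\mathcal I_j$, where
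>    $$x_{w,i}=P_wg_i,\qquad z_{w,i}=\frac1L\sum_{v\ni w}\psi_{v,i}.$$
>    - Draw a *list* of $D$ independent uniform indices from $\mathcal I_j$, and discard their vectors $g_i$.
>
> Offer only the safe arm in any remaining rounds.

With high probability, every risky pull in this instance costs at least $\Delta/2$. A learner with small oblivious regret must therefore make few risky pulls, and our adversary exploits this.

**Theorem 4.** *Let $d\ge2$ and $K,T\ge d^3$. Every learner satisfies*
$$R_{\rm obl}\cdot R_{\rm ad}\ \ge\ c\,\frac{d^{3/2}\,T}{\ln^4 d}.$$

**Corollary 5.** *Let $K,T\ge d^3$. If $R_{\rm obl}=\widetilde O(\sqrt{dT})$, then $R_{\rm ad}=\widetilde\Omega(d\sqrt T)$. If $R_{\rm ad}=\widetilde O(d^{3/4}\sqrt T)$, then $R_{\rm obl}=\widetilde\Omega(d^{3/4}\sqrt T)$.*

Up to logarithms, a learner that is optimal for oblivious menus thus gains nothing from the finiteness of adaptive menus. A learner that is optimal for adaptive menus gains nothing, in the worst case, from their being oblivious.

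**Remark 1 (Oblivious instances).** The menus of Alg. 2 are drawn independently of $\theta$. The proof also lets the learner see every $Y_j$, every $g_i$ and every list as it is drawn.

**Remark 2 (Number of arms).** Thm. 3 hides powers of $\ln K$. The two theorems therefore match up to logarithms in $d$ and $T$ whenever $d^3\le K\le\mathrm{poly}(T)$. We do not determine the frontier for $K<d^3$.

### 4.1 Proof Sketch of Theorem 4

The full proof is in App. D. In each epoch the adversary makes one risky arm better than the safe arm. It must keep four kinds of evidence from the learner.

**Earlier rewards.** The good arm is aligned with the part of $\vartheta$ that the learner does not yet know. Repeating this would leave too little uncertainty in the remaining directions, which could be noticed. The discarded columns of $Y_j$ make up the difference. By an exact coupling (Lem. 8), the adversary writes the parameter as $\vartheta_j+\lambda\gamma_j$ modulo discarded directions. Here $\vartheta_j$ has the usual posterior law, $\gamma_j\sim\nu$ is independent of it, and $\lambda=4\Delta$. It then hides $\gamma_j$ among the vectors $g_i$.

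**Later rewards.** Once the learner has made $n$ risky pulls in an epoch, the adversary discards $\gamma_j$ at the end of the current window. No later pull measures that direction.

**The list.** Some vectors are discarded after every window, so the timing of a withdrawal reveals nothing. The adversary also selects the rest of the list so that the whole list looks uniform even given the rewards (Lem. 9).

**The other arms.** Discarding $\gamma_j$ changes the mean of every other risky arm by about $\lambda/\sqrt p$. Over many epochs these jumps could be detected. The terms $\langle z_{w,i},\varphi\rangle$ act as noise on every dyadic time scale and hide them (Lem. 6 and 7).

A learner that makes fewer than $nJ/4$ risky pulls cannot tell the two instances apart. It also causes a withdrawal in at most a quarter of the epochs. Hence $R_{\rm obl}\gtrsim nJ\Delta$ or $R_{\rm ad}\gtrsim T\Delta$. Since $n\Delta^2\approx d$, these thresholds have product about $JdT\approx d^{3/2}T$. Varying $W$ moves them along the frontier.

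## 5 CONCLUSIONS

For polynomially large menus with $K,T\ge d^3$, the optimal pairs of oblivious and adaptive regret are $(\rho\sqrt{dT},\,d\sqrt T/\rho)$ with $1\le\rho\le d^{1/4}$, up to logarithmic factors. Optimality in either model costs a factor $d^{1/4}$ in the other.

Two questions remain. One is the frontier for small menus, where the learner can afford to test individual arms. The other is whether a learner can be optimal for both i.i.d. and adaptive menus. Our oblivious instance is not stationary, so it does not rule this out.

# Appendix

## A Related Work

The closest work is Jin (2026). Its lower bound hides, in successive blocks, an arm that is correlated with the learner's posterior error. It tracks the remaining uncertainty through the trace of the posterior precision. We use both ideas. That argument only needs the good arm to be hard to find within a block. Ours needs the presence of good arms to be undetectable over the whole horizon, even though an epoch may be long enough to find one. Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptive designs also widen confidence intervals in regression.

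Pareto frontiers are known for favored arms (Lattimore, 2015) and for model selection (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Bubeck and Slivkins (2012) initiated the study of simultaneous guarantees for stochastic and adversarial rewards. Auer and Chiang (2016) proved a limit on such guarantees with an adversary that reacts to exploration. In these works the alternatives differ in their rewards or comparator classes. In ours, they differ only in how the menus depend on the parameter and the past. Alg. 1 follows the literature on combining bandit algorithms (Agarwal et al., 2017; Lykouris et al., 2018; Pacchiano et al., 2020), and we claim no novelty for its mechanism.

Noise attached to a dyadic tree comes from private continual release (Dwork et al., 2010; Chan et al., 2011). Dekel et al. (2014) use a related multiscale process in a bandit lower bound. Luyo et al. (2021) combine tree noise with a fixed batch schedule in private reinforcement learning, so that update times reveal nothing about the data. Our fixed epochs play that role for the adversary.

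## B Table of notations

| Symbol | Value | Meaning |
|---|---|---|
| $\iota$ | $\ln d$ | logarithmic factor |
| $p$ | $\lfloor(d-1)/2\rfloor$ | dimension of $\vartheta$ and $\varphi$ (a spare coordinate is set to zero) |
| $J$ | largest power of two $\le\sqrt d/\iota$ | number of epochs |
| $W$ | any power of two in $[J,d/\iota^3]$ | number of windows |
| $L$ | $1+\log_2W$ | number of tree levels |
| $n$ | $\lfloor T/W\rfloor$ | window length |
| $N$ | $nJ/4$ | cap on risky pulls |
| $M$ | $d^3-1$ | risky arms per menu |
| $D$ | $\lceil\iota^2\rceil$ | list length |
| $m$ | $\lfloor p/(1000\iota)\rfloor$ | sparsity level |
| $s^2$ | $m/N$ | prior variance |
| $\lambda^2$ | $p/(n\iota^3)$ | squared size of the planted signal |
| $\Delta$ | $\lambda/4$ | mean of the safe arm |

## C Analysis of the switching algorithm

We prove Thm. 3. For the analysis, let steps 1–3 of Alg. 1 run for all $T$ rounds. This agrees with the real run up to the switch. Let $U_t$ and $V_t$ be the regret up to time $t$ in the rounds of $\mathsf{ADA}$ and $\mathsf{OBL}$, respectively.

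Each copy of $\mathsf{ADA}$ faces an adaptive adversary, namely one that simulates all the other rounds. We have $T_0\ge d$, and the expected number of copies is at most $1+qT/T_0\le2$. Hence $\mathbb EU_T\le2B_{\rm ad}(T_0)$ in both models.

Let $\mu^\star_t$ be the best mean at round $t$. Then
$$S_t=\frac{V_t}{1-q}-\frac{U_t}{q}+Z_t,\qquad Z_t=\sum_{u\le t}\chi_u(\mu_u^\star+\eta_u).$$
Each menu is chosen before its coin, so $Z_t$ is a martingale. Since $q\le1/2$ and $|\mu_t^\star|\le1$, its increments have variance at most $4/q$. Doob's inequality gives $\mathbb EZ^*\le4\sqrt{T/q}$ for $Z^*=\max_t|Z_t|$. The conditional expected regret after a switch is at most $B_{\rm ad}(T)$.

**Adaptive menus.** At every round before the switch, $V_t\le B_{\rm ad}(T)+U_T/q+Z^*$. The switching round costs at most 2. Therefore
$$R_{\rm ad}\le 4B_{\rm ad}(T_0)/q+2B_{\rm ad}(T)+4\sqrt{T/q}+2=\widetilde O(d\sqrt T/\rho).$$

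**Oblivious menus.** Given the coins, $\mathsf{OBL}$ faces a fixed sequence, so $\mathbb EV_T\le B_{\rm obl}$. A switch requires $2V_T+Z^*>B_{\rm ad}(T)$. By Markov's inequality, its probability is at most $(2B_{\rm obl}+4\sqrt{T/q})/B_{\rm ad}(T)$. Therefore
$$R_{\rm obl}\le2B_{\rm ad}(T_0)+3B_{\rm obl}+4\sqrt{T/q}=\widetilde O(\rho\sqrt{dT}).\qquad\square$$

## D Analysis of the lower bound

### D.1 Setup

For bounded $d$, Thm. 4 follows from Clm. 14 and $R_{\rm ad}\ge R_{\rm obl}$. We therefore assume that $d$ exceeds a universal constant. Asymptotic notation refers to $d\to\infty$, uniformly in $T\ge d^3$, in $W$, and in the learner. An event is *negligible* if its probability is $O(1/d)$. Since $n\ge d^2$, App. B gives
$$L=O(\iota),\qquad \frac{\lambda^2}{s^2}=\frac{pJ}{4m\iota^3}=\Theta\Big(\frac J{\iota^2}\Big),\qquad 5J^2+WD=o(p),\qquad\lambda^2+ps^2=o(1).\tag{1}$$

Call a matrix $\Phi$ *regular* if $\frac12\|b\|\le\|\Phi b\|\le\frac32\|b\|$ for every $b$ with at most $m$ nonzero entries. Consider a matrix with at most $d^5$ independent columns of law $\nu$. By Clm. 11 with $t=\sqrt p/4$ and a union bound, it fails to be regular with probability at most $2d^{5m}e^{-p/32}$, which is negligible. We can thus fix a regular matrix $\Psi=(\psi_{v,i})$. The random matrix $G=(g_i)$, taken over all epochs, is regular outside a negligible event.

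If $G$ is regular, then $\|x_{w,i}\|,\|z_{w,i}\|\le3/2$, so all arms have norm at most 3. By (1), $\|\theta\|\le1/3$ outside a negligible event. Dividing the arms by 3 and multiplying $\theta$ by 3 gives a valid instance with the same rewards. We leave this rescaling implicit.

Fix a learner, and let it play the safe arm on any invalid menu. We also *cap* it: after its $N$-th risky pull it always plays the safe arm. The *transcript* $H_j$ consists of its random seed and of all matrices $Y$, vectors $g_i$, lists, actions and rewards up to the end of epoch $j$.

The *closing window* of an epoch is the first window by whose end the epoch has had at least $n$ risky pulls. If there is no such window, it is the last one. The windows of the epoch up to and including the closing window are *live*. Whether a window is live is known when it starts, and each epoch has fewer than $2n$ live risky pulls.

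For $\tau\ge0$, let $\mathbb P_\tau$ be the following process. The parameter and menus are drawn by Alg. 2. Hidden vectors $\gamma_1,\dots,\gamma_J\sim\nu$ are drawn independently of them and of each other. In epoch $j$, the risky arm $(0,x,z)$ has mean
$$\big\langle x,\ \vartheta+\sqrt\tau\,\lambda\gamma_j\mathbb 1\{\text{the window is live}\}\big\rangle+\langle z,\varphi\rangle.\tag{2}$$
Thus $\mathbb P_0$ is the oblivious instance. For $\tau>0$ the process is only a tool of the analysis, since its parameter changes over time. We show that $\mathbb P_1$ is close to $\mathbb P_0$, and then that an adaptive adversary with a fixed parameter can imitate $\mathbb P_1$.

### D.2 The tree hides the perturbations

**Lemma 6.** *Suppose that $G$ is regular. Consider any sequence of at most $N$ risky pulls $(0,x_t,z_t)$, with windows $w_t$ and indices $i_t$. For all disjoint intervals of windows $E_1,\dots,E_J$ and every real vector $u$,*
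$$\sum_{j}\Big\|\sum_{t:\,w_t\in E_j}u_tx_t\Big\|^2\le300L^5\Big(\Big\|\sum_tu_tz_t\Big\|^2+\frac{\|u\|^2}{s^2}\Big).$$

*Proof.* Let $b_{v,i}$ be the sum of $u_t$ over the pulls with $w_t\in v$ and $i_t=i$. Then $\Psi b=L\sum_tu_tz_t$ and $\|b\|_1\le L\|u\|_1$. Clm. 12 gives
$$\|b\|^2\le8L^2\Big\|\sum_tu_tz_t\Big\|^2+32L^2\frac{\|u\|_1^2}m.\tag{3}$$

Let $e(v)$ be the last window of $v$. Set $\Pi_v=P_W$ at the root, and $\Pi_v=P_{e(v)}-P_{e(\mathrm{parent}(v))}$ elsewhere. Telescoping gives $P_w=\sum_{v\ni w}\Pi_v$. The ranges of the $P_w$ decrease, so the $\Pi_v$ of one level are projections onto mutually orthogonal subspaces.

Let $\Phi_h$ have the columns $\Pi_vg_i$, for all $i$ and all $v$ at level $h$. If $b'$ has at most $m$ nonzero entries, then
$$\|\Phi_hb'\|^2=\sum_v\|\Pi_vGb'_{v,\cdot}\|^2\le\tfrac94\|b'\|^2.$$
So the first part of Clm. 12 applies to $\Phi_h$.

For $v$ at level $h$, let $b^{j,h}_{v,i}$ be the sum of $u_t$ over the pulls with $w_t\in v\cap E_j$ and $i_t=i$. Then $\sum_{t:w_t\in E_j}u_tx_t=\sum_h\Phi_hb^{j,h}$. For fixed $h$, the intervals $v\cap E_j$ are disjoint, and each is a disjoint union of at most $2L$ nodes. By Cauchy–Schwarz, $\sum_j\|b^{j,h}\|^2\le2L\|b\|^2$. Also $\sum_j\|b^{j,h}\|_1\le\|u\|_1$. The left side of the lemma is thus at most
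$$L\sum_h\sum_j\frac92\Big(\|b^{j,h}\|^2+\frac{\|b^{j,h}\|_1^2}m\Big)\le\frac92L^2\Big(2L\|b\|^2+\frac{\|u\|_1^2}m\Big).$$
Now insert (3) and use $\|u\|_1^2/m\le N\|u\|^2/m=\|u\|^2/s^2$. $\square$

**Lemma 7.** *The laws of $H_J$ under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/20$.*

*Proof.* Condition on the learner's seed and on all the randomness of the menus, whose law does not depend on $\tau$. Assume that $G$ is regular. Let $y$ be the vector of risky rewards, and let $X,Z$ have rows $x_t^\top,z_t^\top$. Define symmetric matrices $\Gamma$ and $A$ by
$$\Gamma=I+s^2XX^\top+s^2ZZ^\top,\qquad u^\top Au=\frac{\lambda^2}p\sum_j\Big\|\sum_{t\text{ live in epoch }j}u_tx_t\Big\|^2.$$

For a given transcript, the means (2) are known linear functions of the Gaussian vector $(\vartheta,\varphi,\gamma_1,\dots,\gamma_J)$. We integrate this vector out. The density of the transcript under $\mathbb P_\tau$ is then the $\mathcal N(0,\Gamma+\tau A)$ density evaluated at $y$, times a factor free of $\tau$. This identity holds for each transcript, so it is unaffected by the adaptive choice of pulls.

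Let $\sigma_r\ge0$ be the eigenvalues of $\Gamma^{-1/2}A\Gamma^{-1/2}$. Let $\zeta_r$ be the coordinates of $\Gamma^{-1/2}y$ in a corresponding orthonormal eigenbasis. Lem. 6 and $\Gamma\succeq I$ give
$$\sigma_r\le\epsilon:=\frac{300L^5\lambda^2}{ps^2}=O\Big(\frac{\iota^3J}d\Big),\qquad \sum_r\sigma_r\le\operatorname{tr}A\le\kappa:=\frac{9N\lambda^2}{4p}=O\Big(\frac J{\iota^3}\Big).$$
Both $\epsilon$ and $\epsilon\kappa=O(\iota^{-2})$ are at most $10^{-5}$ for large $d$.

The log-likelihood ratio of $\mathbb P_\tau$ to $\mathbb P_0$ is
$$\ell_\tau=\frac12\sum_r\Big(\frac{\tau\sigma_r\zeta_r^2}{1+\tau\sigma_r}-\ln(1+\tau\sigma_r)\Big).$$
Put $Q=\sum_r\sigma_r(\zeta_r^2-1)$. From $x-x^2/2\le\ln(1+x)\le x$ we get
$$2\ell_1\le Q+\frac{\epsilon\kappa}2,\qquad\ell_\tau\ge\frac{\tau\,(Q-\tau\epsilon\kappa)}{2(1+\tau\epsilon)}.$$

Take $\tau=1004$. If $\ell_1>1/50$, then $Q-\tau\epsilon\kappa\ge\ell_1$. It follows that $\ell_\tau\ge\tau\ell_1/4$, and so $\ell_\tau-\ell_1\ge5$. Since $e^{\ell_\tau-\ell_1}$ has mean one under $\mathbb P_1$, we obtain $\mathbb P_1(\ell_1>1/50)\le e^{-5}$. The conditional total variation distance is therefore
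$$\mathbb E_{\mathbb P_1}(1-e^{-\ell_1})_+\le1/50+e^{-5}<0.03.$$
Adding the negligible probability that $G$ is not regular finishes the proof. $\square$

### D.3 Two couplings

**Lemma 8.** *Let $2\le k\le p/5$, $\mu\in\mathbb R^p$ and $\Sigma\succ0$. There is a joint law of $(\alpha,\alpha',\gamma,Y)$ with the following properties.*

1. *Both $\alpha$ and $\alpha'$ have law $\mathcal N(\mu,\Sigma)$.*
2. *The vector $\gamma$ and the $5k-1$ columns of $Y$ are i.i.d. with law $\nu$, and $(\gamma,Y)$ is independent of $\alpha'$.*
3. *If $\lambda^2\operatorname{tr}\Sigma^{-1}\le10^{-4}kp$, then $\alpha-\alpha'-\lambda\gamma\in\operatorname{span}(Y)$ with probability at least $1-Ce^{-ck}$.*

*Proof.* Draw $\gamma$ and $Y=[Y',Y'']$, where $Y'$ has $k-1$ columns and $Y''$ has $4k$. Put $V=[\gamma,Y']$ and $F=\Sigma^{-1/2}$.

We first use $Y''$ to cancel the directions of smallest variance, as in the range finder of Halko et al. (2011). Let the rows of $E\in\mathbb R^{k\times p}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $F$. Let $F_0=F(I-E^\top E)$, so that $\|F_0\|\le\|F\|_F/\sqrt k$. With ${}^+$ denoting the pseudoinverse, define
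$$\widetilde V=V-Y''(EY'')^+EV.$$
Almost surely $E\widetilde V=0$, and hence $F\widetilde V=F_0\widetilde V$. Clm. 11 with $t=\sqrt k/2$ shows that, with probability $1-Ce^{-ck}$,
$$\|(EY'')^+\|\le2\sqrt{p/k},\qquad\|EV\|\le\tfrac52\sqrt{k/p},\qquad\|F_0[V,Y'']\|\le4\|F\|_F/\sqrt p.$$
In that case $\|F\widetilde V\|\le1/\beta$, where $\beta=\sqrt p/(24\|F\|_F)$. So the event $\mathcal E=\{\beta^2\widetilde V\widetilde V^\top\preceq\Sigma\}$ has probability at least $1-Ce^{-ck}$.

Draw $\xi\sim\mathcal N(0,I_p)$ and $\omega\sim\mathcal N(0,I_k)$ independently of everything else. If $|\omega_1+\lambda/\beta|\le\|\omega\|$, form $\widetilde\omega$ by adding $\lambda/\beta$ to the first coordinate and rescaling the others so that $\|\widetilde\omega\|=\|\omega\|$. Otherwise let $\widetilde\omega=\omega$. On $\mathcal E$ set
$$\alpha'=\mu+(\Sigma-\beta^2\widetilde V\widetilde V^\top)^{1/2}\xi+\beta\widetilde V\omega,$$
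and define $\alpha$ by the same formula with $\widetilde\omega$ in place of $\omega$. Off $\mathcal E$ set $\alpha=\alpha'=\mu+\Sigma^{1/2}\xi$.

Given $(\gamma,Y)$, the law of $\alpha'$ is $\mathcal N(\mu,\Sigma)$, which proves item 2.

For a fixed orthogonal matrix $O$, the matrix $\widetilde VO$ has the law of $\widetilde V$, because $VO$ has the law of $V$ given $Y''$. Condition on $\omega$ and choose $O$ with $O\omega=\widetilde\omega$. Then $(\widetilde V\widetilde V^\top,\widetilde V\widetilde\omega)$ has the law of $(\widetilde V\widetilde V^\top,\widetilde V\omega)$. So $\alpha$ has the law of $\alpha'$, which proves item 1.

The hypothesis of item 3 gives $\lambda/\beta\le\sqrt k/4$. With probability $1-Ce^{-ck}$, the event $\mathcal E$ holds, $|\omega_1|\le\sqrt k/4$, and $\|\omega\|\ge\sqrt k/2$. Then $\alpha-\alpha'=\beta\widetilde V(\widetilde\omega-\omega)$ lies in $\lambda\gamma+\operatorname{span}(Y)$. $\square$

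**Lemma 9.** *Let $f_1,\dots,f_M>0$, and put $\Lambda=\frac1M\sum_if_i$ and $\Lambda'=\frac1M\sum_i\min\{f_i,8\}$. An index $i^\star$ with law proportional to $(f_i)$ can be coupled with a list of $D$ independent uniform indices so that*
$$\Pr(i^\star\text{ is not in the list})\le1-\Lambda'/\Lambda+e^{-D\Lambda'/8}.$$

*Proof.* Accept each entry $i$ of the list independently with probability $\min\{f_i,8\}/8$. No entry is accepted with probability at most $e^{-D\Lambda'/8}$. Given that one is, the first accepted entry has law $\pi'_i\propto\min\{f_i,8\}$. Call this entry $i'$, and draw $i'$ afresh from $\pi'$ if there is none.

The law $\pi$ of $i^\star$ satisfies $\pi\ge(\Lambda'/\Lambda)\pi'$. So we can couple $i^\star$ to equal $i'$ with probability at least $\Lambda'/\Lambda$. $\square$

### D.4 The adaptive adversary

We define a process $\mathbb Q$. Draw $\theta=(\Delta,\vartheta,\varphi)$ as in Alg. 2 and set $\vartheta_0=\vartheta$. Epoch $j$ follows Alg. 2 with the changes below. All conditional laws are taken in fixed measurable versions.

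**(a)** Under $\mathbb P_1$, the law of $\vartheta$ given $(H_{j-1},\varphi)$ is a Gaussian $\mathcal N(\mu,\Sigma)$. With $X$ and $A$ formed from the earlier pulls as in Lem. 7,
$$\Sigma^{-1}=s^{-2}I+X^\top(I+A)^{-1}X.\tag{4}$$
The formulas for $\mu$ and $\Sigma$ do not involve the learner's seed. Evaluate them on the current history. Draw $(\vartheta_j,\gamma_j,Y_j)$ from the law of $(\alpha',\gamma,Y)$ given $\alpha=\vartheta_{j-1}$ in Lem. 8, with $k=J$.

**(b)** Draw $i^\star$ uniformly from $\mathcal I_j$. Set $g_{i^\star}=\gamma_j$ and draw the other $g_i$ independently from $\nu$.

**(c)** Risky rewards have the means (2), with $\tau=1$ and with $\vartheta_j$ in place of $\vartheta$.

**(d)** At the end of the closing window, put $e_t=y_t-\langle x_t,\vartheta_j\rangle-\langle z_t,\varphi\rangle$ for each live risky pull of the epoch. Summing over these pulls, define
$$f_0(g)=\exp\sum_t\Big(\lambda\langle x_t,g\rangle e_t-\frac{\lambda^2}2\langle x_t,g\rangle^2\Big),\qquad f=\frac{f_0}{\int f_0\,d\nu}.$$
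Draw this window's list from its conditional law given $i^\star$ in Lem. 9, with weights $f(g_i)$. All other lists are uniform.

We say that epoch $j$ *fails* if one of the following happens.

- (F1) $\vartheta_{j-1}-\vartheta_j-\lambda\gamma_j\notin\operatorname{span}(Y_j)$.
- (F2) The closing list does not contain $i^\star$.
- (F3) Arm $i^\star$ has mean below $2\Delta$ in some live window.

Suppose that no failure has occurred so far. By induction, $\vartheta-\vartheta_j-\lambda\gamma_j$ lies in the span of the discarded vectors throughout epoch $j$. After the closing window, so does $\vartheta-\vartheta_j$. Every offered $x$ is orthogonal to this span. Hence the means in (c) equal $\langle x,\vartheta\rangle+\langle z,\varphi\rangle$, which are the true means for the fixed parameter $\theta$.

Our adversary runs (a), (b) and (d) on the real rewards. After a failure, or once an arm would have norm above 3, it offers only the safe arm. It learns of each such event before the first affected round. It is therefore an adversary in the sense of Def. 2, and its interaction agrees with $\mathbb Q$ until it gives up.

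**Lemma 10.** *For every event $\mathcal B$ determined by $H_J$,*
$$\mathbb Q(\mathcal B\text{ and no epoch fails})\ge\mathbb P_1(\mathcal B)-O(1/\iota).$$

*Proof.* Define the state after epoch $j$ as $(H_j,\vartheta_j,\varphi)$ together with a flag recording whether a failure has occurred. Under $\mathbb P_1$, put $\vartheta_j=\vartheta$ and never raise the flag. Both processes are Markov chains on these states, with the same initial law.

Let $\mathsf p_j$ be the law of the state under $\mathbb P_1$, and let $\mathsf Q_j$ be the transition kernel of $\mathbb Q$ in epoch $j$. By telescoping, the final laws differ in total variation by at most $\sum_j\mathrm{TV}(\mathsf p_{j-1}\mathsf Q_j,\mathsf p_j)$. As $J\le\sqrt d/\iota$, it suffices to bound each term by $O(d^{-1/2})$.

Fix $j$ and start both processes from $\mathsf p_{j-1}$. Denote the resulting one-epoch experiments by $\mathsf P$ and $\mathsf Q$. We bound the distance between their unflagged states, and then the probability of each failure under $\mathsf Q$.

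*Step 1: the likelihood ratio.* Under $\mathsf p_{j-1}$, the law of $\vartheta_{j-1}$ given $(H_{j-1},\varphi)$ is exactly $\mathcal N(\mu,\Sigma)$. So step (a) produces the joint law of Lem. 8. It follows that $\mathcal F=(H_{j-1},\varphi,\vartheta_j,Y_j)$ has the same law under $\mathsf P$ and $\mathsf Q$.

Given $\mathcal F$, the vectors $g_i$ of the epoch are i.i.d. with law $\nu$ in both experiments. Under $\mathsf P$, the vector $\gamma_j$ is an independent draw from $\nu$. Under $\mathsf Q$, it is a uniformly chosen $g_i$.

Let $\mathcal G$ consist of $\mathcal F$ and the transcript up to the end of the closing window, without the closing list. Given $\mathcal F$ and the $g_i$, the likelihood of the rest of $\mathcal G$ for $\gamma_j=g$, relative to $\gamma_j=0$, is $f_0(g)$. Three facts follow.

- On $\mathcal G$ we have $d\mathsf Q/d\mathsf P=\Lambda:=\frac1M\sum_if(g_i)$.
- Under $\mathsf P$, the law of $\gamma_j$ given $\mathcal G$ is $f\,d\nu$.
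- Under $\mathsf Q$, the law of $i^\star$ given $\mathcal G$ is proportional to $f(g_i)$.

By the third fact and step (d), the closing list is uniform and independent of $\mathcal G$ under $\mathsf Q$, as it is under $\mathsf P$. The rest of the epoch follows the same rules in both experiments. The unflagged states therefore differ in total variation by at most
$$\mathbb E_{\mathsf P}(1-\Lambda)_+\le\delta:=\mathbb E_{\mathsf P}(1-\Lambda')_+,\qquad\Lambda'=\frac1M\sum_i\min\{f(g_i),8\}.$$

*Step 2: $\delta=O(d^{-1/2})$.* We have $\min\{f,8\}=\int_0^8\mathbb 1\{f>r\}\,dr$, and $\ln f$ is a quadratic polynomial. The bound of Clm. 13 is uniform over quadratics, so it applies even though $f$ depends on the $g_i$. It gives
$$\mathbb E_{\mathsf P}\Big|\Lambda'-\int\min\{f,8\}\,d\nu\Big|\le\frac{C(p+1)}{\sqrt M}=O(d^{-1/2}).$$
By the second fact above, $\int\min\{f,8\}\,d\nu\ge1-\mathsf P(f(\gamma_j)>8\mid\mathcal G)$. It remains to show that $\{f(\gamma_j)>8\}$ is negligible under $\mathsf P$.

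Under $\mathsf P$, the at most $d^4$ arms of the epoch are independent of $\gamma_j$. Outside a negligible event they all satisfy $\|x\|\le3/2$ and $\langle x,\gamma_j\rangle^2\le C\iota/p$. Condition on the menus and on $\gamma_j$, and assume these bounds.

Put $h_t=\lambda\langle x_t,\gamma_j\rangle$. There are fewer than $2n$ live risky pulls, so $\sum_th_t^2\le Cn\lambda^2\iota/p=C/\iota^2$. Since $e_t=h_t+\eta_t$,
$$\ln f_0(\gamma_j)=\sum_th_t\eta_t+\frac12\sum_th_t^2.$$
The coefficients $h_t$ are predictable. By the Gaussian exponential martingale, the first sum exceeds 1 with probability at most $e^{-c\iota^2}$. Jensen's inequality gives
$$\ln\int f_0\,d\nu\ge-\frac{\lambda^2}{2p}\sum_t\|x_t\|^2\ge-\frac9{4\iota^3}.$$
Hence $\ln f(\gamma_j)\le1+o(1)<\ln8$ outside a negligible event.

*Step 3: failure (F1).* Outside a negligible event, all earlier $g_i$ have norm at most $3/2$. Then (4) gives $\operatorname{tr}\Sigma^{-1}\le p/s^2+9N/4\le4p/s^2$. By (1), $\lambda^2\operatorname{tr}\Sigma^{-1}=o(Jp)$. Item 3 of Lem. 8 shows that (F1) is negligible.

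*Step 4: failure (F2).* By Lem. 9, its probability is at most
$$\mathbb E_{\mathsf Q}(1-\Lambda'/\Lambda)+\mathsf Q(\Lambda'<1/2)+e^{-D/16}.$$
The first term equals $1-\mathbb E_{\mathsf P}\Lambda'\le\delta$. The second is at most $\mathsf P(\Lambda'<1/2)+\delta\le3\delta$. The total is $O(d^{-1/2})$.

*Step 5: failure (F3).* Draw uniform lists for all windows of the epoch in advance, and let step (d) overwrite the closing one. Let $\bar P_w$ be the projections defined by the lists drawn in advance. They equal $P_w$ in every live window.

The index $i^\star$ appears in these lists with probability at most $WD/M$, which is negligible. Given that it does not, $\gamma_j\sim\nu$ is independent of $(\bar P_w,\vartheta_j)$. In a live window, arm $i^\star$ has mean
$$\lambda\|\bar P_w\gamma_j\|^2+\langle\bar P_w\gamma_j,\vartheta_j\rangle+\langle z_{w,i^\star},\varphi\rangle.$$
By (1), $\bar P_w$ has rank $(1-o(1))p$. So the first term is at least $3\lambda/4$ except with probability $e^{-cp}$.

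Both $\vartheta_j$ and $\varphi$ have marginal law $\mathcal N(0,s^2I_p)$, and $\|\vartheta_j\|^2\le4ps^2$ outside a negligible event. On that event, given $(\bar P_w,\vartheta_j)$, the second term is a centered Gaussian of variance at most $4s^2$. So is the third term given $i^\star$. Each exceeds $\lambda/8$ in absolute value with probability at most $2e^{-cJ/\iota^2}$, by (1).

A union bound over windows shows that the mean is at least $\lambda/2=2\Delta$ in all live windows, outside a negligible event. $\square$

### D.5 Proof of Thm. 4

Let $\mathcal B$ be the event that the capped learner makes fewer than $N$ risky pulls. The original learner agrees with the capped one up to and including the $N$-th risky pull. Regret is nonnegative in every round, so we may bound it from below on any event.

**Case 1: $\mathbb P_0(\mathcal B)\le1/2$.** Given menus with $G$ regular, each risky mean under $\mathbb P_0$ is a centered Gaussian of variance at most $9s^2/2$. By (1) and a union bound, the instance is valid and all these means are at most $\Delta/2$, outside a negligible event.

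With probability at least $1/3$, the learner thus makes $N$ pulls that each cost at least $\Delta/2$. Given $\theta$ and the menus, the instance is oblivious. Hence
$$R_{\rm obl}\ge N\Delta/6=nJ\Delta/24.$$

**Case 2: $\mathbb P_0(\mathcal B)>1/2$.** Consider the event that $\mathcal B$ holds, $G$ is regular, $\|\theta\|\le1/3$, and no epoch fails. By Lem. 7 and Lem. 10, its $\mathbb Q$-probability is at least $1/2-1/20-o(1)\ge1/3$. On this event the adversary of App. D.4 never gives up.

Moreover, at most $N/n=J/4$ epochs close before their last window. The learner therefore plays the safe arm in at least $3nW/4-N\ge nW/2$ live rounds. Each of these costs at least $\Delta$. Hence
$$R_{\rm ad}\ge nW\Delta/6.$$

**Choice of $W$.** We have $n\Delta=\sqrt{np}/(4\iota^{3/2})$ and $n\ge T/(2W)$. Let $R_0=c\sqrt{dT}/\iota^{3/2}$ with $c$ small enough. The two cases show that, for every power of two $W\in[J,d/\iota^3]$,
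$$R_{\rm obl}\ge R_0J/\sqrt W\qquad\text{or}\qquad R_{\rm ad}\ge R_0\sqrt W.\tag{5}$$
At $W=J$, either alternative gives $R_{\rm ad}\ge R_0\sqrt J$. So there is a largest admissible $W$ with $R_{\rm ad}\ge R_0\sqrt W$.

If $2W$ is admissible, then (5) gives $R_{\rm obl}\ge R_0J/\sqrt{2W}$. Thus
$$R_{\rm obl}R_{\rm ad}\ge R_0^2J/\sqrt2\ge c\,d^{3/2}T/\iota^4.$$
Otherwise $W>d/(2\iota^3)$, and so $R_{\rm ad}\ge c\,d\sqrt T/\iota^3$. Multiplying by the bound of Clm. 14 gives the result again. $\square$

## E Auxiliary Results

**Claim 11** (Davidson and Szarek, 2001; Halko et al., 2011, Props. 10.1 and 10.3). *Let $\Omega$ be an $a\times b$ standard Gaussian matrix, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, all of its $\min\{a,b\}$ singular values are within $\sqrt{\min\{a,b\}}+t$ of $\sqrt{\max\{a,b\}}$. For a fixed matrix $F$, with probability at least $1-e^{-t^2/2}$,*
$$\|F\Omega\|\le\|F\|_F+(\sqrt b+t)\|F\|.$$

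**Claim 12** (following Candès et al., 2006). *If $\|\Phi b\|\le\frac32\|b\|$ for all $b$ with at most $m$ nonzero entries, then every $b$ satisfies $\|\Phi b\|\le\frac32(\|b\|+\|b\|_1/\sqrt m)$. If $\Phi$ is regular, then every $b$ also satisfies $\|b\|\le2\|\Phi b\|+4\|b\|_1/\sqrt m$.*

*Proof.* Sort the entries of $b$ by decreasing magnitude and split them into blocks $b_0,b_1,\dots$ of size at most $m$, all but the last being full. For $r\ge1$ we have $\|b_r\|\le\|b_{r-1}\|_1/\sqrt m$. Hence $\sum_{r\ge1}\|b_r\|\le\|b\|_1/\sqrt m$, and the first bound follows from the triangle inequality. For the second,
$$\|\Phi b\|\ge\tfrac12\|b_0\|-\tfrac32\|b\|_1/\sqrt m\ge\tfrac12\|b\|-2\|b\|_1/\sqrt m.\qquad\square$$

**Claim 13** (Vershynin, 2018, Thm. 8.3.23). *Let $\widehat\nu$ be the empirical law of $M$ independent draws from $\nu$. A class $\mathcal C$ of sets with VC dimension $k\ge1$ satisfies*
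$$\mathbb E\sup_{S\in\mathcal C}|\widehat\nu(S)-\nu(S)|\le C\sqrt{k/M}.$$

The sets on which a polynomial of degree at most two in $p$ variables is positive have VC dimension at most $(p+1)^2$. Indeed, they are halfspaces in the vector of monomials.

**Claim 14** (Lattimore and Szepesvári, 2020, Thm. 15.2 and its proof). *If $K\ge d\ge2$ and $T\ge d^3$, then every learner has $R_{\rm obl}\ge c\sqrt{dT}$.*

This is the $d$-armed Gaussian bandit lower bound, with the standard basis as a fixed menu. The mean vectors in its proof have squared norm at most $5(d-1)/(4T)\le1$, so they are valid parameters.
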